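# Minimax Rates for Partial AUC Maximization from Positive-unlabeled Data: A Cube-root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial area under the ROC curve (pAUC) measures how well a score function detects positives while its false positive rate (FPR) stays in a prescribed range. Kumagai et al. (2026) estimated it from positive and unlabeled (PU) data and proved a uniform error bound of square-root order. In this paper, we prove a sharper uniform bound that adapts to the pAUC of each score function and needs no continuity assumption. We also give a learning method and a lower bound. For class-priors up to one half, they determine the minimax excess risk over VC classes up to a universal constant. This includes the dependence on both sample sizes, the VC dimension, the FPR range, the class-prior, and the best pAUC $1-L$ in the class. With $N$ instances of each kind and a range starting at zero, the rate is $N^{-1}+\min\{(L/N)^{1/3},N^{-1/2}\}$ up to logarithms. Thus, a cube root replaces the usual small-loss rate $\sqrt{L/N}$.

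## 1 Introduction

Detectors in security and medical screening can tolerate only a few false alarms. They are therefore evaluated by the pAUC, the average true positive rate over an FPR range $[\alpha,\beta]$. In these fields, verified negatives are also scarce, so score functions often have to be evaluated and trained with PU data.

Kumagai et al. (2026) proposed a pAUC estimator for this setting. Let $N^{\rm p}$ and $N$ be the numbers of positive and unlabeled instances, $\pi$ the class-prior, and $d$ the VC dimension of the thresholded score functions. At a fixed confidence level, their main theorem (Theorem A.6) gives a uniform error of order

$$\frac{1}{(\beta-\alpha)(1-\pi)}\left(\sqrt{\frac{d\log N}{N}}+\sqrt{\frac{d\log N^{\rm p}}{N^{\rm p}}}\right).\tag{1}$$

This bound comes without a lower bound. It also treats an almost perfect score function in the same way as a poor one.

In supervised classification, a best risk of $L$ gives an excess risk of about $\sqrt{L/N}+1/N$. We show that the pAUC with PU data behaves differently. Take $\alpha=0$, and consider two regions that each contain a fraction $v$ of the positives. One of them also contains negative mass $h$. Suppose that we must rank one region above the remaining positives and the other just below them. The correct choice loses about $L=vh$ in pAUC, and the wrong choice loses about $h$. PU data cannot identify the contaminated region when $h\lesssim\sqrt{v/N}$, which gives $h\asymp(L/N)^{1/3}$. We prove that this example captures the worst case.

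Our contributions are the following. (1) We prove a uniform error bound and simultaneous confidence bounds that adapt to each score function and improve Eq. (1) (Theorem 5.1). (2) We give a learning method whose excess risk can be polynomially smaller than that of a maximizer of the existing estimator (Theorem 5.2 and Proposition 5.6). (3) We prove matching lower bounds, including the logarithmic factors (Theorem 5.3 and Corollary 5.4). The cube root already occurs for linear score functions (Proposition 5.5).

## 2 Related Work

For labeled positive and negative data, Narasimhan and Agarwal (2017) proved a VC bound for the pAUC, and Maurer and Pontil (2020) treated weighted areas under the ROC curve. Jiang et al. (2025) used local Rademacher complexities for surrogate pAUC objectives. These studies observe the negative distribution directly. Our cube-root term comes from subtracting positives from the unlabeled sample, and it vanishes as $\pi\to0$.

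For PU classification, fast rates are known in the realizable case (Liu et al., 2002) and square-root rates in the agnostic case (du Plessis et al., 2015). Mansouri and Ben-David (2025) gave lower bounds for both. Claesen et al. (2015) and Jain et al. (2017) studied ROC curves computed from PU data. Blanchard et al. (2010) analyzed Neyman–Pearson classification and mixture proportion estimation with a contaminated sample. Our calibration for $\alpha=0$ adapts the idea behind their proportion estimator, that a mixture component cannot have negative mass.

The closest work is Kumagai et al. (2026), whose setting, FPR estimator and thresholds we use. We also use the relative deviation inequality of Li et al. (2001). Our lower bounds hide a sparse set of points with perturbed masses, as in the lower bound of Hanneke et al. (2024) for proper classification. The new ingredients are a stability inequality for the area, the removal of an FPR error common to all score functions, and the ordering that produces the cube root.

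## 3 Preliminaries

Let $P$ and $Q$ be the positive and negative distributions. Fix $0\le\alpha<\beta\le1$, and put $w=\beta-\alpha$ and $\bar\alpha=\min\{\alpha,1-\alpha\}$. For a score function $s$ and a threshold $t$, write

$$\varphi=P(s\le t),\qquad u=Q(s>t),\qquad y=(u-\alpha)_+/w.$$

Thus, $\varphi$ is the false negative rate and $u$ is the FPR. With $t_r=\inf\{t:u(t)\le r\}$, the *risk* of $s$ is

$$R_s:=1-{\rm pAUC}_s(\alpha,\beta)=\frac1w\int_\alpha^\beta\varphi(t_r)\,dr.$$

The event $s(\mathbf x)\le t_r$ follows from $Q(s\ge s(\mathbf x))>r$ and implies $Q(s\ge s(\mathbf x))\ge r$. Fubini's theorem therefore gives

$$R_s=\mathbb E_{\mathbf x\sim P}\,\psi\big(Q(s\ge s(\mathbf x))\big),\qquad \psi(u)=\min\{1,(u-\alpha)_+/w\}.\tag{2}$$

We also need a geometric form. For $\Gamma\subseteq[0,\infty)^2$, let $A(\Gamma)$ be the area of the set of points of $[0,1]^2$ that dominate no point of $\Gamma$ coordinatewise. Then

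$$A(\Gamma)=\int_0^1g_\Gamma(x)\,dx,\qquad g_\Gamma(x)=\min\big\{1,\inf\{y:(\varphi,y)\in\Gamma,\ \varphi\le x\}\big\}.\tag{3}$$

The function $g_\Gamma$ is non-increasing. Eq. (3) also holds with the two coordinates exchanged, which shows that $R_s=A(\{(\varphi,y):t\in\mathbb R\})$.

Throughout, $c$ and $C$ are positive universal constants that may change between lines. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

## 4 Proposed Method

Section 4.1 fixes the setting and defines the rates. Section 4.2 defines the estimator and the confidence bounds, and Section 4.3 gives the learning method.

### 4.1 Problem Setting

We observe $N^{\rm p}$ instances from $P$ and $N$ instances from $\pi P+(1-\pi)Q$, all independent. The class-prior $\pi\in(0,1)$ is known; Section A.6 treats an inaccurate value. Let $\mathcal S$ be a class of score functions whose sets $\{s>t\}$ have VC dimension at most $d$, where $d\ge1$. We assume the usual measurability of suprema. The goal is to estimate every $R_s$ and to select $\hat s\in\mathcal S$ with risk close to $R^*=\inf_{s\in\mathcal S}R_s$.

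For $\delta\in(0,1)$, define

$$D=d+\log\frac1\delta,\quad \kappa=\frac{\pi}{1-\pi},\quad n=(1-\pi)N,\quad m=N^{\rm p}\wedge\pi N,\quad \rho=\frac\kappa w\sqrt{\frac Dm}.$$

Let $\ell(x)=1\vee\log(e/x)$ and $H(x)=1\wedge x\ell(x)$, with $H(0)=0$. For real $M>0$, let

$$\omega_M(x)=\sqrt{\frac DM H(x)}+\frac DM\,\ell\Big(\frac DM\Big).$$

This is the uniform accuracy with which $M$ instances estimate probabilities of size $x$. Three versions of it appear:

$$a(x)=\omega_{N^{\rm p}}(x),\qquad b(x)=\frac{\omega_n(\bar\alpha+wx)}{w},\qquad f(x)=\frac{\kappa\,\omega_m(x)}{w}=\rho\sqrt{H(x)}+f(0).$$

Our rates are

$$\boxed{\ \Psi(L)=a(L)+b(L)+f(0)+J(L),\qquad J(L)=\rho\,H(L/\rho)^{1/3}\ }$$

and the dimension-free quantity

$$\zeta=\frac{1-\alpha}{w}\sqrt{\frac{\pi\log(2/\delta)}{n}}\ \le\ \rho.$$

The cube-root term $J(L)$ equals $(\rho^2L\log(e\rho/L))^{1/3}$ for $L\le\rho$, and it equals $\rho$ for $L\ge\rho$. The function $\Psi$ is continuous and non-decreasing.

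### 4.2 pAUC Estimator and Confidence Bounds with PU Data

Let $\hat\varphi$ be the fraction of labeled positives with $s\le t$, and let $\hat F$ be the fraction of unlabeled instances with $s>t$. Following Kumagai et al. (2026), but without clipping, we estimate the FPR by

$$\hat u=\frac{\hat F-\pi(1-\hat\varphi)}{1-\pi}.$$

Let $\hat t_r$ be the smallest observed score at which $\hat u\le r$. For a shift $z\in\mathbb R$, put $\hat y_z=(\hat u-z-\alpha)_+/w$. Our estimator averages over all thresholds in the range:

$$\hat R_s=\frac1w\int_\alpha^\beta\hat\varphi(\hat t_r)\,dr=A\big(\{(\hat\varphi,\hat y_0):t\in\mathbb R\}\big).$$

It lies in $[0,1]$ and has no tuning parameter.

For confidence bounds, we move each empirical point in the unfavorable direction:

$$\bar R_s(z)=A\Big(\Big\{\big(\hat\varphi+C_0a(\hat\varphi),\ \hat y_z+C_0[b(\hat y_z)+f(\hat\varphi)]\big):t\in\mathbb R\Big\}\Big).$$

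Here $C_0\ge1$ is the universal constant of Lemma A.2. We set $Z=C_0(w\zeta+D/n)$ and $\bar R_s=\bar R_s(-Z)$. The function $\bar R_s(z)$ is non-increasing in $z$. Since $b$ is uniformly continuous, $\bar R_s(z)$ is continuous in $z$ uniformly over $s$.

### 4.3 pAUC Maximization with PU Data

The number of positives in the unlabeled sample is random. This shifts $\hat u$ by an amount that is essentially the same for all good score functions. Algorithm 1 calibrates the shift and then minimizes the upper confidence bound. The universal constant $C_1$ comes from Lemma A.4.

**Algorithm 1.**

1. Choose $\hat z$ by one of the following rules.
   - **(a)** Given $L\in[R^*,1]$, take the smallest $z\in[-Z,Z]$ with $\inf_s\bar R_s(z)\le L+C_1\Psi(L)$. Take $Z$ if there is none.
   - **(b)** If $\alpha=0$, take $\hat z=Z\wedge\inf_{s,t}\{\hat u+C_0w[b(0)+f(\hat\varphi)]\}$.
2. Return any $\hat s\in\mathcal S$ with $\bar R_{\hat s}(\hat z)\le\inf_s\bar R_s(\hat z)+\Psi(0)$.

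## 5 Results

All proofs are in Appendix A.

### 5.1 Upper Bounds

**Theorem 5.1.** *With probability at least $1-\delta$, simultaneously for all $s\in\mathcal S$ and all $0\le\alpha<\beta\le1$,*

$$|\hat R_s-R_s|\le C\big[\Psi(R_s\wedge\hat R_s)+\zeta\big],\qquad R_s\le\bar R_s\le R_s+C\big[\Psi(R_s)+\zeta\big].$$

For learning, the term $\zeta$ can be removed.

**Theorem 5.2.** *With probability at least $1-\delta$, Algorithm 1 with rule (a) satisfies $R_{\hat s}-R^*\le C\Psi(L)$. For $\alpha=0$, rule (b) satisfies $R_{\hat s}-R^*\le C\Psi(R^*)$ with the same probability, without knowledge of $R^*$.*

### 5.2 Lower Bounds

In the next two statements, $\Psi$ is evaluated with $D=d$ and $\zeta$ with $\delta=1/28$.

**Theorem 5.3.** *Let $d\ge6$, $N,N^{\rm p}\ge1$, $0\le\alpha<\beta\le1$ and $L\in[0,1]$. Suppose that $\pi\le1/2$ or $L=1$. There are a finite class $\mathcal S$ of VC dimension at most $d$ and a finite family of pairs $(P,Q)$, each with $R^*\le L$ and atomless score distributions, with the following property. Every possibly randomized rule $\hat s\in\mathcal S$ satisfies*

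$$R_{\hat s}-R^*\ge c\,(1\wedge\Psi(L))$$

*with probability at least $1/14$ under some pair in the family. If $\pi>1/2$ and $L<1$, the same holds with $c/(1+\log\kappa)$ in place of $c$.*

**Corollary 5.4.** *Let $d\ge6$. Each of the following holds for some class of VC dimension at most $d$.*

1. *For any $\pi$, every estimator of $(R_s)_{s\in\mathcal S}$ has uniform error at least $c(1\wedge\Psi(1))$ with probability at least $1/14$ under some $(P,Q)$.*
2. *Let $\pi\le1/2$ and $L\in[0,1]$. Suppose that statistics $B_s$ satisfy $R_s\le B_s$ for all $s$ with probability at least $27/28$ under every $(P,Q)$. Then, for some $(P,Q)$ and some $s$ with $R_s\le L$, we have $B_s-R_s\ge c(1\wedge[\Psi(L)+\zeta])$ with probability at least $1/28$.*

Since $1\wedge\zeta\le1\wedge\rho\le\Psi(1)$, the estimator $\hat R_s$ is minimax optimal for uniform estimation at every class-prior. For $\pi\le1/2$, the confidence bound $\bar R_s$ and Algorithm 1 are optimal at every risk level $L$.

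The cube root does not require a specially designed class.

**Proposition 5.5.** *Let $\alpha=0$, $L\in(0,1]$ and $1\le k\le m$. Let $\mathcal S$ consist of the linear functions on $\mathbb R^{k+1}$, and evaluate $\rho$ with $D=k$. For every rule $\hat s\in\mathcal S$, there is a discrete pair $(P,Q)$ with $R^*\le L$ under which $R_{\hat s}-R^*\ge c\min\{1,\rho,(\rho^2L)^{1/3}\}$ with probability at least $1/14$.*

### 5.3 Comparison with the Existing Bound

Let $B=(\sqrt{D/N}+\sqrt{D/N^{\rm p}})/(w(1-\pi))$, which is Eq. (1) without its logarithms of the sample sizes. The inequality $\gamma\ell(\gamma)\le2\sqrt\gamma+\gamma$ gives $\Psi(1)+\zeta\le CB$ whenever $B\le1$. Hence Theorem 5.1 is never worse than the existing bound, up to a constant. It also drops the assumption that negative scores have no point masses.

The table shows the rates for $\alpha=0$, $\pi\le1/2$ and constant $\delta$. Each entry is capped at one.

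| Result | Order |
|---|---|
| Kumagai et al. (2026), any $L$ | $\frac1\beta\sqrt{\frac{d\log N^{\rm p}}{N^{\rm p}}}+\frac1\beta\sqrt{\frac{d\log N}{N}}$ |
| Optimal uniform error and excess risk, $L=1$ | $\big(1+\frac\pi\beta\big)\sqrt{\frac d{N^{\rm p}}}+\frac1\beta\sqrt{\frac{d(\pi+\beta\log(e/\beta))}{N}}$ |
| Optimal excess risk, $L=0$ | $\big(1+\frac\pi\beta\big)\frac d{N^{\rm p}}\ell\big(\frac d{N^{\rm p}}\big)+\frac d{\beta N}\ell\big(\frac dN\big)$ |

To see the intermediate regime, fix $d,\pi,\beta$ and take $N^{\rm p}=N$ and $L=1/N$. The optimal excess risk is then $N^{-2/3}$ up to logarithms. In particular, no rule selecting from $\mathcal S$ can guarantee $R_{\hat s}\le CR^*+\tilde O(1/N)$.

A better analysis of the existing objective cannot give Theorem 5.2. That objective is $(\hat A-\pi\hat B)/(w(1-\pi))$. Here $\hat A$ is the fraction of positive–unlabeled pairs in which the second score is smaller than the first and lies in $[\hat t_\beta,\hat t_\alpha]$. The term $\hat B$ is the same fraction among ordered pairs of distinct labeled positives.

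**Proposition 5.6.** *Let $\alpha=0$ and $\beta=\pi=1/2$, and let $N=N^{\rm p}$ be a sufficiently large multiple of four. There are a pair $(P,Q)$ and two score functions with risks $0$ and $2/\sqrt N$ to which this objective assigns the same value with probability at least $1/7$.*

For this two-element class, Theorem 5.2 gives excess risk $O(\log N/N)$.

## 6 Conclusion

We determined the optimal uniform error of pAUC estimation from PU data. For $\pi\le1/2$, we also determined the optimal confidence bounds and excess risk at every risk level, which follow a cube-root law. Optimality refers to constant confidence and the worst class of a given VC dimension, and the learning lower bounds concern rules that return a member of the class. For $\alpha>0$, Algorithm 1 uses an upper bound on $R^*$. We did not optimize its constants or study its computational cost.

## References

- G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 11:2973–3009, 2010.
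- M. Claesen, J. Davis, F. De Smet, and B. De Moor. Assessing binary classifiers using only positive and unlabeled data. arXiv:1504.06837, 2015.
- M. du Plessis, G. Niu, and M. Sugiyama. Convex formulation for learning from positive and unlabeled data. In *ICML*, 2015.
- S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. In *FOCS*, 2024. arXiv:2407.19777.
- S. Jain, M. White, and P. Radivojac. Recovering true classifier performance in positive-unlabeled learning. In *AAAI*, 2017.
- Y. Jiang, Q. Xu, H. Shao, Z. Yang, S. Bao, X. Cao, and Q. Huang. Closing the approximation gap of partial AUC optimization: a tale of two formulations. arXiv:2512.01213, 2025.
- A. Kumagai, T. Iwata, T. Nishiyama, H. Takahashi, K. Adachi, and Y. Fujiwara. Partial AUC maximization from positive-unlabeled data. arXiv:2610.00284, 2026.
- Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 62(3):516–527, 2001.
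- B. Liu, W. S. Lee, P. S. Yu, and X. Li. Partially supervised classification of text documents. In *ICML*, 2002.
- F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.
- A. Maurer and M. Pontil. Estimating weighted areas under the ROC curve. In *NeurIPS*, 2020.
- H. Narasimhan and S. Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. *Neural Computation*, 2017. arXiv:1605.04337.

## A Theoretical Analysis

We first bound the error of each point of the empirical ROC curve and convert it into an error of the area. We then analyze Algorithm 1, prove the lower bounds, and treat an inaccurate class-prior.

### A.1 Relative Uniform Convergence

We use the following result of Li et al. (2001), in the form of Hanneke et al. (2024, Theorem 1). Let $\hat\mu$ be the empirical measure of $M$ independent draws from $\mu$. With probability at least $1-\delta$, every set $E$ in a class of VC dimension at most $d$ satisfies

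$$|\hat\mu(E)-\mu(E)|\le C\sqrt{\frac{\mu(E)\,[d\,\ell(\mu(E))+\log(1/\delta)]}{M}}+C\,\frac{d\,\ell(d/M)+\log(1/\delta)}M.$$

Consequently, with probability at least $1-\delta/5$, all these sets satisfy

$$|\hat\mu(E)-\mu(E)|\le C\omega_M(\mu(E)).\tag{4}$$

The functions $H,\omega_M,a,b,f$ are non-negative, continuous, concave and non-decreasing on $[0,\infty)$. Moreover, $\omega_M(x)$ is non-increasing in $M$, while $M\omega_M(x)$ is non-decreasing in $M$ and at least $D$.

**Lemma A.1.** *For $x,x'\ge0$ and $\epsilon\in(0,1]$,*

$$\omega_M(x+x')\le\epsilon x'+(2/\epsilon)\,\omega_M(x),\tag{5}$$

*and the same holds for $a$ and $b$. For every $L\in(0,1]$, there is $x_L\in(0,1]$ with*

$$L\wedge\rho\le J(L)\le\frac L{x_L}\le L+J(L),\qquad \frac{J(L)}2\le\rho\sqrt{H(x_L)}\le J(L).\tag{6}$$

*Proof.* Let $\gamma=D/M$. Subadditivity gives $\omega_M(x+x')\le\omega_M(x)+\sqrt{\gamma H(x')}$. If $x'\le\gamma$, the last term is at most $\gamma\ell(\gamma)$. Otherwise, it is at most $\sqrt{x'\gamma\ell(\gamma)}\le\epsilon x'+\gamma\ell(\gamma)/\epsilon$. Since $\gamma\ell(\gamma)\le\omega_M(x)$, Eq. (5) follows. Substitution gives the claims for $a$ and $b$.

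For Eq. (6), let $q=1\wedge(L/\rho)$ and $x_L=q/H(q)^{1/3}$. Since $q\le H(q)\le1$, we have $q\le x_L\le q^{2/3}$. Hence $\frac23\ell(q)\le\ell(x_L)\le\ell(q)$. Together with $x_L\ell(q)=H(q)^{2/3}$, this gives the second chain. The first chain follows from $x_LJ(L)=L\wedge\rho$ and from $x_L=1$ when $L\ge\rho$. ∎

### A.2 Accuracy of the FPR Estimator up to a Common Shift

**Lemma A.2.** *There are a universal constant $C_0\ge1$ and an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds for every range $[\alpha,\beta]$. There is $z^*\in[-Z,Z]$ such that, for all $s$, $t$ and $z$,*

$$|\hat\varphi-\varphi|\le C_0\,a(\varphi\wedge\hat\varphi),\qquad f(\varphi\vee\hat\varphi)\le C_0\,f(\varphi\wedge\hat\varphi),\tag{7}$$

$$|\hat y_z-y|\le C_0\big[b(y\wedge\hat y_z)+f(\varphi\wedge\hat\varphi)+|z-z^*|/w\big].\tag{8}$$

*If $\alpha=0$, then also*

$$z^*\le\hat u+C_0w\,[b(0)+f(\hat\varphi)].\tag{9}$$

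*Proof.* Give each unlabeled instance its latent label. Let $N_+$ and $N_-$ be the numbers of latent positives and negatives, and let $\xi=(N_+-\pi N)/n$. The variance of $N_+$ is $\pi n$. By Bernstein's inequality, with probability at least $1-\delta/5$,

$$|\xi|\le C\big(\sqrt{\pi\log(2/\delta)/n}+D/n\big).\tag{10}$$

This implies $N_+\le C(\pi N\vee D)$ and $N_-\le C(n\vee D)$. Set $z^*=(1-\alpha)\xi$, so that $|z^*|\le Z$ for large enough $C_0$.

Let $E_+$ be the number of latent positives with $s\le t$, minus $N_+\varphi$. Let $E_-$ be the number of latent negatives with $s>t$, minus $N_-u$. Conditionally on the labels, we apply Eq. (4) four times: to the sets $\{s\le t\}$ for the labeled positives, the latent positives and the latent negatives, and to the sets $\{s>t\}$ for the latent negatives. Let $\mathcal E$ be the intersection of the five events. The properties of $\omega_M$ as a function of $M$ give, on $\mathcal E$,

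$$|\hat\varphi-\varphi|\le Ca(\varphi),\qquad \frac{|E_+|}n\le C\kappa\,\omega_{\pi N}(\varphi),\qquad \frac{|E_-|}n\le C\omega_n(u\wedge(1-u)).$$

Since $\varphi\le(\varphi\wedge\hat\varphi)+|\hat\varphi-\varphi|$, Eq. (5) with a small $\epsilon$ gives the first part of Eq. (7). The second part follows from $a\le\omega_m$ and

$$\omega_m(\varphi\vee\hat\varphi)\le|\hat\varphi-\varphi|+2\omega_m(\varphi\wedge\hat\varphi).$$

Counting the unlabeled instances above $t$ gives

$$n\hat u=N_+(1-\varphi)-E_++N_-u+E_--\pi N(1-\hat\varphi).$$

Substituting $N_+=\pi N+\xi n$ and $N_-=n-\xi n$, we obtain

$$\hat u-z^*-u=-\xi\varphi-\xi(u-\alpha)+\frac{E_--E_+}{n}+\kappa(\hat\varphi-\varphi).$$

Since $x\le\sqrt{H(x)}$ on $[0,1]$, Eq. (10) gives $|\xi|\varphi\le C\kappa\,\omega_{\pi N}(\varphi)$ and $|\xi(u-\alpha)|\le C\omega_n(|u-\alpha|)$. Also, $u\wedge(1-u)\le\bar\alpha+|u-\alpha|$. Therefore,

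$$|\hat u-z^*-u|\le Cw\big[b(|u-\alpha|/w)+f(\varphi\wedge\hat\varphi)\big].\tag{11}$$

Put $x=(u-\alpha)/w$ and $x'=(\hat u-z-\alpha)/w$, so that $y=x_+$ and $\hat y_z=x'_+$. If $x,x'\le0$, Eq. (8) is trivial. Otherwise $|x|\le(y\wedge\hat y_z)+|x-x'|$, and Eq. (5) gives

$$b(|x|)\le\epsilon|x-x'|+(2/\epsilon)\,b(y\wedge\hat y_z).$$

Eq. (11) bounds $|x-x'|$ by $C[b(|x|)+f(\varphi\wedge\hat\varphi)]+|z-z^*|/w$. We take $\epsilon$ small, rearrange, and use $|y-\hat y_z|\le|x-x'|$. This proves Eq. (8).

For $\alpha=0$, Eq. (5) gives $Cw\,b(u/w)\le u+C'w\,b(0)$ for a universal $C'$. Inserting this in Eq. (11) proves Eq. (9). ∎

### A.3 Finite-sample Error of the pAUC Estimator

The FPR error $f(\varphi)$ is small at thresholds that miss few positives. The next lemma uses only the thresholds with $\varphi\le x_L$. This restriction multiplies the area by at most $1/x_L$, and balancing the two effects gives the cube root.

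**Lemma A.3.** *Let $\lambda\ge1$, $\tau\ge0$ and $\Gamma,\Gamma'\subseteq[0,\infty)^2$. Suppose that for each $(\varphi,y)\in\Gamma$ there is $(\varphi',y')\in\Gamma'$ with*

$$\varphi'\le\varphi+\lambda a(\varphi),\qquad y'\le y+\lambda[b(y)+f(\varphi)+\tau].$$

*Then $A(\Gamma')\le A(\Gamma)+8\lambda^2[\Psi(A(\Gamma))+\tau]$.*

*Proof.* Fix $L\in(0,1]$ with $L\ge A(\Gamma)$, and write $J=J(L)$. Define

$$\Gamma_1=\{(\varphi,\ y+\lambda[b(y)+f(\varphi)+\tau]):(\varphi,y)\in\Gamma\},\qquad G(x)=g_\Gamma(x\wedge x_L).$$

Since $g_\Gamma$ is non-increasing, Eq. (6) gives

$$\int_0^1G\le\frac1{x_L}\int_0^{x_L}g_\Gamma\le L+J.$$

Using only the points with $\varphi\le x\wedge x_L$ in Eq. (3) gives

$$g_{\Gamma_1}(x)\le G(x)+\lambda[b(G(x))+f(x_L)+\tau].$$

This is trivial when $G(x)=1$, and otherwise follows from the continuity of $b$. Jensen's inequality and Eqs. (5) and (6) now yield

$$A(\Gamma_1)\le L+J+\lambda[b(L+J)+J+f(0)+\tau]\le L+V,\qquad V:=3\lambda[\Psi(L)+\tau].$$

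Next, we apply Eq. (3) with the coordinates exchanged, followed again by Jensen's inequality:

$$A(\Gamma')\le A(\Gamma_1)+\lambda a(A(\Gamma_1))\le L+V+\lambda[V+2a(L)]\le L+8\lambda^2[\Psi(L)+\tau].$$

Take $L=A(\Gamma)$, or let $L\downarrow0$ if $A(\Gamma)=0$. ∎

**Lemma A.4.** *There is a universal constant $C_1$ such that, on $\mathcal E$, for all $s$ and $z$,*

$$R_s-C_0\frac{|z-z^*|}w\le\bar R_s(z)\le R_s+C_1\Big[\Psi(R_s)+\frac{|z-z^*|}w\Big].$$

*Moreover, $R_s\le\bar R_s(z)$ whenever $z\le z^*$.*

*Proof.* By Eqs. (7) and (8), the point defining $\bar R_s(z)$ at threshold $t$ dominates $(\varphi,y)$ once $C_0|z-z^*|/w$ is added to its second coordinate. By Eq. (3), this addition increases the area by at most the same amount. This proves the left inequality. Its case $z=z^*$ and monotonicity in $z$ prove the last claim.

For the right inequality, Eqs. (5) and (7) give

$$a(\hat\varphi)\le|\hat\varphi-\varphi|+2a(\varphi),\qquad b(\hat y_z)\le|\hat y_z-y|+2b(y),\qquad f(\hat\varphi)\le C_0f(\varphi).$$

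Together with Eqs. (7) and (8), these show that Lemma A.3 applies with a universal $\lambda$ and $\tau=|z-z^*|/w$. ∎

*Proof of Theorem 5.1.* Work on $\mathcal E$, and note that $Z/w\le C_0[\zeta+b(0)]$. Eqs. (7) and (8) with $z=0$ are symmetric in the population and empirical points. Applying Lemma A.3 in both directions with $\tau=Z/w$ gives

$$\hat R_s\le R_s+C[\Psi(R_s)+\zeta],\qquad R_s\le\hat R_s+C[\Psi(\hat R_s)+\zeta].$$

This proves the first claim. The second claim is Lemma A.4 with $z=-Z\le z^*$. ∎

### A.4 Excess Risk of the Learned Score Function

*Proof of Theorem 5.2.* Work on $\mathcal E$. For any $\hat z\in[-Z,Z]$, Lemma A.4, Step 2 of the algorithm and the continuity of $\Psi$ give

$$R_{\hat s}-R^*\le C\big[\Psi(R^*)+|\hat z-z^*|/w\big]\le C[\Psi(R^*)+\rho].\tag{12}$$

Since $L\wedge\rho\le\Psi(L)$ by Eq. (6), an excess risk of $C\Psi(L)$ for some $L\ge R^*$ follows once we also show

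$$R_{\hat s}-R^*\le C[L+\Psi(L)].\tag{13}$$

Under rule (a), Lemma A.4 shows that $z^*$ satisfies the condition defining $\hat z$. Hence $\hat z\le z^*$, and

$$R_{\hat s}\le\bar R_{\hat s}(\hat z)\le L+(C_1+1)\Psi(L).$$

This proves Eq. (13).

Under rule (b), Eq. (9) gives $z^*\le\hat z\le Z$, so Eq. (12) applies. We may assume $R^*<1$. Fix $L\in(R^*,1]$ and a score function $s$ with $R_s<L$. If $L/x_L\ge1$, Eq. (13) follows from Eq. (6), because risks are at most one.

Otherwise, the curve $\Gamma$ of $s$ has $g_\Gamma(x_L)\le R_s/x_L<L/x_L<1$. Thus, some threshold has $\varphi\le x_L$ and $y\le L+J(L)$. At this threshold, $f(\varphi)\le\Psi(L)$ and $b(y)\le J(L)+2b(L)$. The definition of $\hat z$ and Eqs. (7) and (8) give

$$0\le\frac{\hat z-z^*}w\le\hat y_{z^*}+C_0[b(0)+f(\hat\varphi)]\le C[L+\Psi(L)].$$

The first inequality of Eq. (12) now gives Eq. (13). Letting $L\downarrow R^*$ completes the proof. ∎

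### A.5 Lower Bounds

Consider *cells* $(j,i)\in[k]\times[K]$ with $K\ge2$, and let $\theta$ be uniform on $[K]^k$. We call the cells $(j,\theta_j)$ *special* and the others *ordinary*. For $\sigma\in[K]^k$, let $T_\sigma=\{(j,\sigma_j):j\in[k]\}$, and let $\Delta$ be the fraction of indices with $\sigma_j\ne\theta_j$.

**Lemma A.5.** *Let $x,\lambda>0$ and $\eta\ge-x$. Suppose that $\mu_\theta$ gives mass $\lambda x/k$ to each ordinary cell and $\lambda(x+\eta)/k$ to each special cell, and does not depend on $\theta$ elsewhere. We observe $M_0$ independent draws from $\mu_\theta$, together with side information independent of $\theta$ and the draws. Put $M=\lambda M_0$. If*

$$M\eta^2\le\tfrac12kx\log K,\tag{14}$$

*then every estimator $\sigma$ has $\mathbb P(\Delta\ge1/14)\ge1/14$.*

*Proof.* Fix $j$ and the other coordinates of $\theta$. Let $\mu_i$ be the distribution with $\theta_j=i$, and let $\mu_0$ be the average of the $\mu_i$. Then

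$$\chi^2(\mu_i\|\mu_0)=\frac{\lambda\eta^2(1-1/K)}{k(x+\eta/K)}\le\frac{\lambda\eta^2}{kx}.$$

The likelihood ratio $\Lambda_i$ of the sample therefore satisfies $\mathbb E_0\Lambda_i^2\le\exp(M\eta^2/(kx))\le\sqrt K$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\sigma_j=\theta_j)=\frac1K\sum_i\mathbb E_0[\Lambda_iI(\sigma_j=i)]\le K^{-3/4}\sum_i\sqrt{\mathbb P_0(\sigma_j=i)}\le K^{-1/4}\le\frac67.$$

Thus $\mathbb E\Delta\ge1/7$, and the claim follows from $\Delta\le1$. ∎

**Lemma A.6.** *Evaluate $\omega_M$ with $D=k$, and let $K=\lfloor1/(2x)\rfloor$. Eq. (14) holds in each of the following cases:*

1. *$0<x\le1/4$ and $|\eta|\le\frac13\sqrt{kH(x)/M}$;*
2. *$x=v+|\eta|$, where $0\le v\le1/8$ and $0<|\eta|\le(1\wedge\omega_M(v))/36$.*

*Proof.* In case 1, $K\ge2$ and $K\ge1/(4x)$. Hence $\ell(x)\le\log(4eK)\le\frac92\log K$, which gives Eq. (14).

We reduce case 2 to case 1. Clearly $x\le1/4$. With $\gamma=k/M$, either $|\eta|\le\sqrt{\gamma H(v)}/18$, which suffices, or $|\eta|\le\gamma\ell(\gamma)/18$. In the latter case $\ell(|\eta|)\ge\ell(\gamma)/2$. This is trivial for $\gamma\ge1$, and follows from $|\eta|\le\sqrt\gamma$ for $\gamma<1$. Hence $\eta^2\le\gamma H(|\eta|)/9\le\gamma H(x)/9$. ∎

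*Proof of Theorem 5.3.* Let $k=\lfloor d/6\rfloor$. We evaluate all rates with $D=k$, which changes $\Psi$ by at most a factor of 12. We always take $K=\lfloor1/(2x)\rfloor$, so that $Kx\le1/2$.

An instance consists of a location and an independent uniform variable on $[0,1)$. The locations are the cells and three further points $o^+,o_1,o_2$. The score $s_\sigma$ is an integer level of the location plus the uniform variable, so score distributions are atomless. We describe the levels by an order $\succ$ on $o^+,o_1,o_2,T_\sigma$ and the set $T_\sigma^c$ of remaining cells. Let $\mathcal S=\{s_\sigma:\sigma\in[K]^k\}$.

Take any $6k$ instances, of which $r_j$ are located in block $j$. The class induces at most $\prod_j(r_j+1)\le7^k$ score vectors on them. Each vector gives at most $6k+1\le7^k$ threshold sets. Since $49^k<2^{6k}$, the VC dimension is less than $6k\le d$.

We treat the terms of $\Psi(L)$ separately, computing risks by Eq. (2). Each bound holds with probability at least $1/14$ for uniform $\theta$, and hence for some fixed $\theta$.

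*Step 1: negatives hidden among positives.* Let $0\le v\le1/56$ and $0<h\le1$ satisfy $vh\le L$, and put $\eta=hw/\kappa$. Use the order

$$o_1\succ T_\sigma^c\succ o^+\succ T_\sigma\succ o_2.$$

Let $Q$ give mass $\alpha$ to $o_1$, mass $hw/k$ to each special cell, and the rest to $o_2$. Let $P$ give mass $v/k$ to each special cell, mass $x/k$ to each ordinary cell, and the rest to $o^+$. Here $x\in\{v,v+\eta\}$, so $P(o^+)\ge1/2$.

Under $s_\theta$, only the positives in $T_\theta$ contribute to the risk, so $R_{s_\theta}\le vh\le L$. Under $s_\sigma$, the negative mass above $o^+$ is $\alpha+hw\Delta$, so $R_{s_\sigma}\ge h\Delta/2$. When $\Delta\ge1/14$, the excess risk is therefore at least $h/56$.

If $x=v+\eta$, every cell has marginal mass $\pi x/k$. Only the positive sample then depends on $\theta$, and we use Lemma A.5 with $M=N^{\rm p}$ and perturbation $-\eta$. If $x=v>0$, only the unlabeled sample depends on $\theta$, and we use $M=\pi N$ and perturbation $\eta$. By Lemma A.6, these two choices allow, respectively,

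$$h=\min\Big\{1,\frac Lv,\frac{\kappa(1\wedge a(v))}{36w}\Big\}\qquad\text{and}\qquad h=\min\Big\{1,\frac Lv,\frac\kappa{3w}\sqrt{\frac{kH(v)}{\pi N}}\Big\},\tag{15}$$

where $L/0=\infty$.

*Step 2: the term $a(L)$.* Let $v=L/56$, $\eta=(1\wedge a(v))/36$ and $x=v+\eta$. If $\kappa\eta\ge w/2$, the first choice in Eq. (15) has $h\ge1/2$, and Step 1 gives a constant excess risk.

Otherwise, take $P$ as in Step 1. Let $Q$ give mass $\kappa\eta/k$ to each special cell and the rest to $o_1$. The marginal distribution again does not depend on $\theta$. Use the order $T_\sigma^c\succ o^+\succ o_1\succ T_\sigma\succ o_2$.

A positive in $T_\sigma$ with uniform variable $r$ contributes

$$\psi(1-rQ(T_\sigma))\ge\psi(1-r\kappa\eta)\ge1/2,$$

with equality in the first inequality when $\sigma=\theta$. Put $\bar\psi=\int_0^1\psi(1-r\kappa\eta)\,dr$. Then $R_{s_\theta}=v\bar\psi\le L$ and $R_{s_\sigma}\ge(v+\eta\Delta)\bar\psi$. Lemmas A.5 and A.6 with $M=N^{\rm p}$ give excess risk at least $\eta/28$. By concavity, this is at least $c(1\wedge a(L))$.

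*Step 3: the term $b(L)$.* Let $P$ be concentrated at $o^+$. Put $v=(\bar\alpha+wL)/8$, $\eta=(w\wedge\omega_n(v))/36$ and $x=v+\eta$. Let $Q$ give mass $x/k$ to each ordinary cell.

If $\alpha\le1/2$, let $Q$ give mass $v/k$ to each special cell, $7\alpha/8$ to $o_1$, and the rest to $o_2$. The order $o_1\succ T_\sigma\succ o^+\succ T_\sigma^c\succ o_2$ gives $R_{s_\sigma}=L/8+\eta\Delta/w$.

If $\alpha>1/2$, then $w\le\bar\alpha$, and so $x+\eta\le\bar\alpha$. Let $Q$ give mass $(x+\eta)/k$ to each special cell, $\bar\alpha-x-\eta$ to $o_2$, and the rest to $o_1$. The order of Step 1 gives $R_{s_\sigma}=\eta\Delta/w$.

In both cases the remaining mass is non-negative because $Kx\le1/2$. Lemmas A.5 and A.6 with $M=n$ give excess risk at least $\eta/(14w)\ge c(1\wedge b(L))$.

*Step 4: the terms $J(L)$ and $f(0)$.* If $N^{\rm p}<k$, then $a(L)\ge1$ and Step 2 proves the theorem. We may thus assume $N^{\rm p}\ge k$, which gives $1\wedge a(v)\ge a(v)/2$.

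For $L>0$, take $v=x_L/56$. Use the first choice in Eq. (15) if $m=N^{\rm p}$, and the second otherwise. Eq. (6) and concavity give $h\ge c(1\wedge J(L))$. For $L=0$, we have $J(L)=0$.

If $m=N^{\rm p}$, the first choice with $v=0$ gives $h\ge c(1\wedge f(0))$. If $m=\pi N$, then

$$f(0)=\frac k{nw}\,\ell\Big(\frac k{\kappa n}\Big)\le\big(1+(\log\kappa)_+\big)\,b(0),$$

so Step 3 covers this term, without loss when $\pi\le1/2$. In this case we also have $f(0)\le2\rho+b(0)$. Since $1\wedge\rho\le J(1)$, there is no loss for any $\pi$ when $L=1$.

Choosing the construction with the largest bound proves the theorem. ∎

*Proof of Corollary 5.4.* A minimizer of the estimated risks has excess risk at most twice the uniform error. Thus, Theorem 5.3 with $L=1$ proves the first claim.

For the second claim, let $\hat s$ minimize $B_s$, and let $s^*$ minimize $R_s$. When all the bounds are valid, $R_{\hat s}-R^*\le B_{s^*}-R_{s^*}$. Theorem 5.3 then gives $B_{s^*}-R_{s^*}\ge c(1\wedge\Psi(L))$ with probability at least $1/28$.

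It remains to obtain $\zeta$. Take the single score function $o_1\succ o^+\succ o_2$, with $P$ concentrated at $o^+$. Let $Q_0$ give mass $\alpha$ to $o_1$ and $1-\alpha$ to $o_2$. Obtain $Q_1$ by moving mass $hw$ from $o_2$ to $o^+$, where $h=1\wedge\frac{1-\alpha}{2w}\sqrt{\pi/n}$. The two risks are $0$ and $h/2$. The marginal distributions $U_0$ and $U_1$ satisfy

$$N\chi^2(U_1\|U_0)=nh^2w^2\Big(\frac{1-\pi}\pi+\frac1{1-\alpha}\Big)\le\frac14.$$

The laws of the data are therefore within total variation distance $1/2$. Since $B_s\ge h/2$ with probability at least $27/28$ under $Q_1$, the same event has probability at least $13/28$ under $Q_0$. We use whichever of the two constructions gives the larger bound. ∎

*Proof of Proposition 5.5.* Use the distributions of Step 1 with $K=2$ and without the uniform variable. Place the two cells of block $j$ at $\pm\mathbf e_j$, the point $o^+$ at the origin, and $o_2$ at $\mathbf e_{k+1}$. The point $o_1$ has no mass. Take

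$$v=\frac{1\wedge(L/\rho)^{2/3}}{56},\qquad h=\min\Big\{1,\frac Lv,\frac{\rho\sqrt v}2\Big\}\ge c\min\{1,\rho,(\rho^2L)^{1/3}\},$$

and choose $x\in\{v,v+\eta\}$ so that $M=m$. Since $\eta\le\frac12\sqrt{kv/m}$, we have $x\le1/4$, and Eq. (14) holds.

The linear function with value $-1$ at the special cells and $-2$ at $o_2$ has risk $vh\le L$. Given any linear $s$, let $\sigma_j$ be a cell whose opposite cell has a non-negative score. If $\sigma_j\ne\theta_j$, the special cell of block $j$ scores at least as high as the origin. Eq. (2) gives $R_s\ge h\Delta/2$. By Lemma A.5, the excess risk is at least $h/56$ with probability at least $1/14$. ∎

*Proof of Proposition 5.6.* Use locations with uniform variables as above. Let $P$ be concentrated at $o^+$, and let $Q$ give mass $N^{-1/2}$ to $o_1$ and the rest to $o_2$. The orders $o^+\succ o_1\succ o_2$ and $o_1\succ o^+\succ o_2$ have risks $0$ and $2/\sqrt N$.

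The number of unlabeled instances at $o_2$ is binomial with success probability $(1-N^{-1/2})/2$. By the central limit theorem, the probability that it is at least $N/2$ tends to $\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function. On this event, both score functions have $\hat u=1-2j/N$ at the $j$-th smallest score, for $j\le N/2$. Hence $[\hat t_\beta,\hat t_0]$ contains exactly $N/4+1$ unlabeled scores and lies below every positive score. Both objective values equal $1+4/N$. ∎

### A.6 Effect of an Inaccurate Class-prior

Kumagai et al. (2026, Theorem A.8) bounded the population error caused by using $\tilde\pi$ by $3|\tilde\pi-\pi|/(w(1-\tilde\pi))$. For our estimator, the corresponding bound holds on every sample and has constant one. It can be added directly to the first bound of Theorem 5.1.

**Proposition A.7.** *Let $\tilde R_s$ be the estimator $\hat R_s$ computed with $\tilde\pi\in[0,1)$ in place of $\pi$. Then, for every $s$,*

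$$|\tilde R_s-\hat R_s|\le\frac{|\tilde\pi-\pi|}{w(1-\tilde\pi)}.$$

*Proof.* Let $\tilde u$ be the FPR estimator computed with $\tilde\pi$, and let $\epsilon=|\tilde\pi-\pi|/(1-\tilde\pi)$. For $r\in[0,1]$,

$$\big|(1-\tilde\pi)(\tilde u-r)-(1-\pi)(\hat u-r)\big|=|\tilde\pi-\pi|\,|r-1+\hat\varphi|\le|\tilde\pi-\pi|.$$

Thus, $\tilde u\le r-\epsilon$ implies $\hat u\le r$, which in turn implies $\tilde u\le r+\epsilon$. Put $W(r)=1\wedge\inf\{\hat\varphi(t):\tilde u(t)\le r\}$. For $r\in(\alpha,\beta)$, we obtain

$$W(r+\epsilon)\le\hat\varphi(\hat t_r)\le W(r-\epsilon).$$

The function $W$ is monotone with values in $[0,1]$, so a shift by $\epsilon$ changes its integral over $[\alpha,\beta]$ by at most $\epsilon$. Since $w\tilde R_s=\int_\alpha^\beta W$, the claim follows. ∎
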